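# Minimax rates for uniform forecasting in non-parametric state space models of arbitrary state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary state space model is learnt from $n$ consecutive pairs of states and observations. The smoothed mean of a bounded function of the state is then estimated, uniformly over all horizons and all observed sequences. The transition density is bounded above and below. The emission density has $\zeta$ bounded derivatives in the observation, which lies in a $d'$-dimensional torus, and its average over the states is bounded below. We prove that the minimax risk can be as large as $n^{-\zeta/(2\zeta+d')}\exp\{c(\log n)^{\theta}\}$, where $\theta=(2\zeta+d')/(2\zeta+2d')$. With a larger constant in place of $c$, this rate is attained on every state space. The lower bound holds from state dimension two if no smoothness in the state is imposed, and for smooth models once the dimension exceeds a multiple of $(\log n)^3$. For smooth models of any fixed dimension, the optimal polynomial exponent is $\zeta/(2\zeta+d')$.

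**Keywords** Filtering · Lower bounds · Minimax rates · Smoothing · State space models

**AMS Classifications** 62M20 · 62G05 · 62C20 · 93E14

## 1 Introduction

In a state space model, a Markov chain is seen only through noisy observations. When the model is unknown, it may be learnt from a period of length $n$ during which the states were recorded as well. The fitted model then serves to reconstruct the states behind new observations.

Monbet et al. (2008) analysed this procedure with kernel estimates, for states of dimension $d$, observations of dimension $d'$ and densities with $\zeta$ derivatives. Their forecast is the conditional mean of the state given the observed sequence. For this and the other conditional moments, their Theorem 2 gives an error of order

$$(\log n/n)^{\zeta/(2\zeta+d+\max(d,d'))}. \tag{1}$$

This bound holds simultaneously for every horizon and every observed sequence, however unlikely.

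Later work has gone in several directions. For finitely many states, De Castro et al. (2017) bound smoothing errors by parameter errors, while De Castro et al. (2016), Lehéricy (2018) and Abraham et al. (2023) study minimax estimation of the emission densities. Spectral methods (Hsu et al. 2012; Kandasamy et al. 2016) recover long-sequence probabilities from short windows, under finite rank and conditioning assumptions. Löffler and Picard (2021) reduce the effective dimension of the transition density from $2d$ to $d$ when its singular values decay exponentially. Sharan et al. (2018) show that short windows predict well on average. We know of no earlier result giving the optimal rate for the uniform loss in (1) on a continuous state space.

This paper determines the best bound for that loss which is valid on all state spaces. For stationary models with transition density bounded above and below, and with smooth emissions on a torus (Sect. 2.1), it is

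$$n^{-\zeta/(2\zeta+d')}\exp\Big\{\Theta\big((\log n)^{\frac{2\zeta+d'}{2\zeta+2d'}}\big)\Big\}. \tag{2}$$

The state dimension can therefore be removed from the exponent in (1). What remains is the exponent of regression on a single observation (Stone 1982). On the other hand, no bound that is uniform in the dimension can combine this exponent with a power of $\log n$.

Exponential forgetting alone does not give (2). It reduces the problem to windows whose length is a multiple of $\log n$, and a constant factor lost at each step of such a window costs a power of $n$. Both of our bounds rest on the fact that a bounded transition density defines a Hilbert–Schmidt operator, which limits what the chain can carry from one step to the next. The lower bound reaches this limit with a hidden counter that shares a fixed total resolution among many observations.

Several tools are borrowed. The lower bound uses random labels on many small cells, as in functional estimation (Birgé and Massart 1995), a Riesz product (Zygmund 1959), and sums of hyperbolic cross type (Dũng et al. 2018). The upper bound uses the operator form of the likelihood (Jaeger 2000), an observability Gramian (Moore 1981), stabilization by feedback, and minimum distance selection (Yatracos 1985).

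Sect. 2 sets out the problem. The lower bound is proved in Sect. 3 and the upper bound in Sect. 4. Sect. 5 discusses their scope.

## 2 Problem statement

### 2.1 State space model

Let $(\mathcal S,\mu)$ be a standard Borel probability space, and let $\mathcal Y=(\mathbb R/\mathbb Z)^{d'}$ carry Lebesgue measure. The state process $\{S_t\}$ is a stationary Markov chain with transition density $a(s'|s)$ and marginal density $f$ with respect to $\mu$. Given the states, the observations $Y_t$ are independent with densities $b(\cdot|S_t)$.

Fix an integer $\zeta\ge1$ and a number $\kappa>1$. The class $\mathcal M$ consists of the models $P=(a,b)$ satisfying the following hypotheses.

$[\mathcal A]$ For all $s,s',y$, we have $\kappa^{-1}\le a(s'|s)\le\kappa$ and $\int b(y|s)\mu(ds)\ge\kappa^{-1}$.

$[\mathcal R]$ For every $s$, the function $b(\cdot|s)$ is $\zeta$ times differentiable, and its partial derivatives of orders $0,\dots,\zeta$ are bounded by $\kappa$.

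No regularity in the state is required. When $\mathcal S=[-1,1]^d$, we also consider the subclass $\mathcal M_{\rm sm}$ in which the densities of $S_t$, $(S_{t-1},S_t)$ and $(S_t,Y_t)$ have all partial derivatives of order at most $\zeta$, in all variables, bounded by $\kappa$. This is a quantitative form of the hypotheses of Monbet et al. (2008).

Unless stated otherwise, the positive constants $c,C,C_1,\dots$ and the meaning of "large" depend only on $(\zeta,d',\kappa)$. We put

$$\tau=\frac{2\zeta}{2\zeta+d'},\qquad \theta=\frac1{2-\tau}=\frac{2\zeta+d'}{2\zeta+2d'}\in\Big(\frac12,1\Big),\qquad \rho=1-\kappa^{-2}.$$

### 2.2 Forecasts and minimax risk

Fix a measurable $\phi:\mathcal S\to[-1,1]$. The forecast is $F_{t|T}(y_1^T)=E[\phi(S_t)\,|\,Y_1^T=y_1^T]$, defined everywhere by Bayes' formula. The minimax risk over a class $\mathcal M'$ is

$$\mathcal R_n(\mathcal M')=\inf_{\hat F}\sup_{P\in\mathcal M'}E\Big[\sup_{T\ge1}\ \max_{t\le T}\ \sup_{y_1^T\in\mathcal Y^T}\big|\hat F_{t|T}(y_1^T)-F_{t|T}(y_1^T)\big|\Big],$$

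where $\hat F$ is computed from a learning sequence $(S_t,Y_t)_{t\le n}$.

### 2.3 Filtering and smoothing recursions

It is convenient to absorb $\phi$ into the observations. A *letter* is a pair $w=(y,e)$ in $\mathcal W=\mathcal Y\times\{0,1\}$, which carries the product of Lebesgue and counting measure. On $L^2(\mu)$, define

$$Kx(s')=\int a(s'|s)x(s)\mu(ds),\qquad g_w(s)=b(y|s)(2+\phi(s))^e,\qquad A_wx=g_w\,Kx,$$

and let $D_k(w_1,\dots,w_k)=\int A_{w_k}\cdots A_{w_1}f\,d\mu$. The Hilbert–Schmidt norm of $K$ is at most $\kappa$. Bayes' formula reads

$$2+F_{t|T}(y_1^T)=\frac{D_T\big((y_u,1_{\{u=t\}})_{u\le T}\big)}{D_T\big((y_u,0)_{u\le T}\big)}. \tag{3}$$

Given letters $w_1,w_2,\dots$, set $\pi_0=f$ and

$$c_t=\int A_{w_t}\pi_{t-1}\,d\mu,\qquad \pi_t=\frac{A_{w_t}\pi_{t-1}}{c_t},\qquad U_{t,r}=\frac{A_{w_t}\cdots A_{w_{r+1}}}{c_t\cdots c_{r+1}}.$$

Thus $D_T=c_1\cdots c_T$. The next lemma is standard. Its proof is the backward contraction argument of Monbet et al. (2008, Proposition 4).

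**Lemma 1** *For every model in $\mathcal M$, all letters and all $r\le t$:*

(i) *$\kappa^{-2}\le c_t\le3\kappa$, $\|\pi_t\|_\infty\le C$, $\|U_{t,r}\|\le C$ and $\int U_{t,r}f\,d\mu\ge\kappa^{-2}$;*

(ii) *$\|U_{t,r}x-(\int U_{t,r}x\,d\mu)\pi_t\|\le C\rho^{t-r}\|x\|$ for all $x\in L^2(\mu)$;*

(iii) *deleting the observations at distance more than $l$ from $t$ changes the forecast of $\phi(S_t)$ by at most $C\rho^l$.*

*Proof of Lemma 1* The bounds on $c_t$ and $\pi_t$ follow from $\kappa^{-1}\le K\pi\le\kappa$, valid for every density $\pi$. For $t>r$ we have $U_{t,r}x=\pi_th_t$, where

$$h_{r+1}=Kx/K\pi_r,\qquad h_{t+1}=K(\pi_th_t)/K\pi_t.$$

Here $|h_{r+1}|\le\kappa^2\|x\|$, and $\kappa^{-2}\le h_{r+1}\le\kappa^2$ if $x=f$. The recursion averages $h_t$ against the backward kernel $\pi_t(s)a(s'|s)/K\pi_t(s')\ge\kappa^{-2}\pi_t(s)$. It therefore preserves these bounds and contracts the oscillation by $\rho$. This gives (i) and (ii).

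For (iii), take $e=0$ in all letters. By stationarity, deleting $y_1^r$ multiplies the smoothing density at time $t$ by $h_t$, computed with $x=f$, and renormalizes it. The change is $O(\rho^{t-r})$. Next, the smoothing density at $t$ is obtained from the one at $t+l$ through $l$ backward kernels that do not involve later observations. Deleting those observations changes it by at most $2\rho^l$ in $L^1$. □

## 3 Lower bound

In this section $\mathcal S=[-1,1]^d$ and $\mu$ is uniform. We write $s=(x,v)$, where $x$ is the first coordinate, and take $\phi(s)=x$.

### 3.1 Construction of the models

The construction depends on integers $m$ and $W$, chosen in Sect. 3.3, such that

$$2\le W\le m<2^W,\qquad (64Wm)^m\le n^3. \tag{4}$$

*Cells.* Let $k=\lceil3\log_2n\rceil$. We need a partition of the $v$-space into $2^k$ cells and a function $\chi(v)\in[0,1]$. Under $\mu$, the cell must be uniform and independent of $\chi$, and we require $\mu(\chi=1)\ge1/2$.

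For the class $\mathcal M$ with $d\ge2$, cut the range of the second coordinate into equal intervals and take $\chi=1$.

For $\mathcal M_{\rm sm}$ with $d\ge C(\log n)^3$, form $k$ disjoint groups of $\ell$ coordinates of $v$, with sums $\Sigma_1,\dots,\Sigma_k$. The cell is the vector of signs of these sums. Put $\chi=\prod_i\chi_0(\Sigma_i)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, even, zero near the origin and equal to one outside $[-1,1]$. Symmetry gives uniformity and independence. The Berry–Esseen bound gives $\mu(|\Sigma_i|\le1)\le C\ell^{-1/2}$, so a large multiple of $k^2$ is a sufficient value of $\ell$. The function $\chi$ vanishes near the cell boundaries, and its partial derivatives of order at most $\zeta$ are bounded by $C$.

*Marks.* Let $M$ be the power of two in $(8Wm,16Wm]$. A *mark* is a vector $z=(\vartheta_i,\xi_i,\eta_i)_{i\le m}$. The $\vartheta_i$ are multiples of $2\pi/M$ modulo $2\pi$, and the $\xi_i,\eta_i$ are signs, with $\xi_1=\eta_m=1$ fixed. By (4), the number of marks divides $2^k$. A *labelling* assigns a mark to each cell, using every mark equally often. Each state receives the mark of its cell.

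*Transitions.* For $1\le i<m$, let

$$Q_i=\{2Wi,\dots,2Wi+W-1\},\qquad h_i(\vartheta)=(mW)^{-1/2}\sum_{q\in Q_i}\cos(q\vartheta).$$

Then $|h_i|\le1$, and $h_i^2$ has mean $1/(2m)$ at a uniform angle. With $H_i=h_i(\vartheta_i-\vartheta'_{i+1})$, put

$$G(z,z')=\operatorname{Im}\prod_{i=1}^{m-1}\Big(\sqrt{1-H_i^2}+\sqrt{-1}\,\eta_i\xi'_{i+1}H_i\Big),\qquad a(s'|s)=1+\omega\,xx'\chi(v)\chi(v')G(z,z').$$

Here $\omega\in(0,1/2)$ is a small constant. Each factor of the product has modulus one, so $|G|\le1$. The function $a$ averages to one in $x$ and also in $x'$. Hence $f=1$, and the components $V_t$ of the states are independent and uniform.

*Emissions.* Let $\psi$ be smooth, supported in the ball of radius $1/2$ and equal to one near the origin, with $|\psi|\le1$ and $\int\psi=0$. Put $y_i^*=(i/m,0,\dots,0)$ and

$$u_i(y,\vartheta)=\sum_{W<j<3W}2^{-j\zeta}\psi\big(2^j(y-y_i^*)\big)\cos(j\vartheta),\qquad i<m.$$

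Define $u_m$ in the same way, with $\cos((2Wm-j)\vartheta)$ in place of $\cos(j\vartheta)$. The two hypotheses are

$$b^\pm(y|s)=1+\omega\chi(v)\Big(\pm x\,\eta_1u_1(y,\vartheta_1)+\sum_{i=2}^m\xi_i\eta_iu_i(y,\vartheta_i)\Big).$$

By (4), the $u_i$ have disjoint supports in $y$. Derivatives of $\psi(2^j\cdot)$ of positive order are supported in dyadic annuli with bounded overlap. So the $y$-derivatives of $u_i$ up to order $\zeta$ are bounded by $C$. For $\omega=\omega(\zeta,d',\kappa)$ small enough, all these models therefore belong to $\mathcal M$, and to $\mathcal M_{\rm sm}$ with the second choice of cells.

### 3.2 Distribution of the learning sequence

The density of $(S_u,Y_u)_{u\le t}$ is $\prod_{u\le t}b^\pm(y_u|s_u)\prod_{u<t}a(s_{u+1}|s_u)$. Let $p_t^\pm$ be its average when the marks of $s_1,\dots,s_t$ are replaced by independent uniform marks. Write $\chi_u=\chi(v_u)$.

**Lemma 2** *We have $p_t^\pm=1$ for $0\le t<m$, and $p_t^\pm=p_{t-1}^\pm\pm\Xi_t\,p_{t-m}^\pm$ for $t\ge m$. Here $\Xi_t$ is the shift to the times $t-m+1,\dots,t$ of*

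$$\Xi_m=\omega^{2m-1}x_1^2\cdots x_{m-1}^2x_m\;\chi_1^2\chi_2^3\cdots\chi_{m-1}^3\chi_m^2\;\Psi(y_1^m),$$

*and, with $q_0=0$, $q_m=2Wm$ and some $\gamma\in[8^{-m},1]$,*

$$\Psi(y_1^m)=\gamma\,(mW)^{-\frac{m-1}2}\,2^{-2\zeta Wm}\sum_{q_1\in Q_1,\dots,q_{m-1}\in Q_{m-1}}\ \prod_{i=1}^m\psi\big(2^{q_i-q_{i-1}}(y_i-y_i^*)\big). \tag{5}$$

*Proof of Lemma 2* Expand the product, indicating times by superscripts. At each time, a term takes from $b^\pm$ either the constant or one summand $i$, which we call the type of that time. On each edge $(u,u+1)$ it takes from $a$ a monomial $\prod_{i\in I_u}\eta_i^{(u)}\xi_{i+1}^{(u+1)}$, where $I_u$ is empty or of odd size. Set $I_0=I_t=\emptyset$.

A term survives the average over the signs only if, at every time $u$:

- $I_u=\{i\}$ when $u$ has type $i<m$, and $I_u=\emptyset$ otherwise;
- $I_{u-1}=\{i-1\}$ when $u$ has type $i>1$, and $I_{u-1}=\emptyset$ otherwise.

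The typed times thus form disjoint runs with consecutive types $1,\dots,m$. Different runs involve independent marks. Separating the terms according to whether a run ends at $t$ gives the recursion.

It remains to compute the weight of a run at times $1,\dots,m$. The powers of $\omega$, $x_u$ and $\chi_u$ are as stated. Apart from these and the signs, the edge $(i,i+1)$ contributes

$$h_i\big(\vartheta_i^{(i)}-\vartheta_{i+1}^{(i+1)}\big)\prod_{l\ne i}\Big(1-h_l\big(\vartheta_l^{(i)}-\vartheta_{l+1}^{(i+1)}\big)^2\Big)^{1/2}.$$

The differences under the square roots are increments along disjoint diagonals of the array $(\vartheta_l^{(u)})$. They are independent, uniform, and independent of the main diagonal. Each square root has mean at least $1-1/(2m)$, so together they average to a constant in $[2^{-m},1]$.

Now average $\prod_iu_i(y_i,\vartheta_i)\prod_{i<m}h_i(\vartheta_i-\vartheta_{i+1})$ over the diagonal angles $\vartheta_1,\dots,\vartheta_m$, in this order. For $q\ge0$, $q'>0$ and $q+q'<M$,

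$$E_\vartheta\big[\cos(q\vartheta)\cos(q'(\vartheta-\vartheta'))\big]=\tfrac12\,1_{\{q=q'\}}\cos(q'\vartheta').$$

Let $j_i$ be the summation index in $u_i$ and $q_i$ the one in $h_i$. The first average forces $j_1=q_1$ and gives a factor $1/2$. For $1<i<m$, the product $\cos(q_{i-1}\vartheta_i)\cos(j_i\vartheta_i)$ has frequencies $q_{i-1}+j_i$ and $|q_{i-1}-j_i|$. The second is below $2Wi$, hence outside $Q_i$. This forces $j_i=q_i-q_{i-1}$ and gives a factor $1/4$. The last average forces $j_m=2Wm-q_{m-1}$ and gives a factor $1/2$. All these values of $j_i$ lie in $(W,3W)$ and they sum to $2Wm$, which proves (5). □

Put $\varepsilon_W=m^{-(m-1)/2}\,2^{-(2\zeta+d')Wm}$.

**Proposition 1** *Assume (4).*

(i) *For every labelling, $F_{m|m}(y_1^*,\dots,y_m^*)=\pm\delta$ under $(a,b^\pm)$, where $\delta$ does not depend on the labelling and*

$$\delta\ge C^{-m}\,\varepsilon_W^{\tau}\,\big(W/m^{1-\tau}\big)^{(m-1)/2}.$$

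(ii) *If the labelling is drawn uniformly, the total variation distance between the two resulting laws of the learning sequence is at most $2/n+3\sqrt n\,C_1^m\varepsilon_W$.*

*Proof of Proposition 1* (i) For a fixed labelling, $x$, $\chi$ and the mark are independent under $\mu$, and the mark is uniform. Both integrals in Bayes' formula may therefore be computed with $p_m^\pm=1\pm\Xi_m$. The denominator is one, since $\Xi_m$ is odd in $x_m$. The numerator is $\pm\delta$, with

$$\delta=\int x_m\Xi_m\,d\mu^{\otimes m}\ge(\omega^2/6)^m\,\Psi(y_1^*,\dots,y_m^*).$$

At this point all $W^{m-1}$ products in (5) equal one. So $\Psi$ takes the value

$$\gamma(W/m)^{(m-1)/2}2^{-2\zeta Wm}=\gamma\,\varepsilon_W^\tau(W/m^{1-\tau})^{(m-1)/2}.$$

(ii) A uniform labelling is a fixed labelling composed with a uniform permutation of the cells. The cells of $V_1,\dots,V_n$ are distinct except with probability at most $\binom n22^{-k}$. Given $V_1^n$ with distinct cells, their images form a uniform sample without replacement, which is within $\binom n22^{-k}$ of a sample with replacement. The remaining data are generated from $V_1^n$ and the marks by a fixed kernel. Each mixture is thus within $n^22^{-k}\le1/n$ of $p_n^\pm$.

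By (4) and (5), $|\Xi_t|\le4^{-m}\le1/(8m)$. Put $r_t=p_t^\pm/p_{t-1}^\pm-1$. By induction, $p^\pm_{t-m}/p^\pm_{t-1}\le(1-\frac1{4m})^{-m}\le2$ and $|r_t|\le2|\Xi_t|\le\frac1{4m}$. Under the uniform law $P_0$ of the data, $r_t$ has mean zero because it is odd in $x_t$. Since $-\log(1+r)\le-r+r^2$ for $|r|\le1/2$,

$$\mathrm{KL}(P_0\,\|\,p_n^\pm)\le\sum_tE_0r_t^2\le4n\|\Psi\|_2^2.$$

The Gram matrix of the functions $2^{jd'/2}\psi(2^j\cdot)$ has entries bounded by $2^{-|j-j'|d'/2}$. Its operator norm is at most $C$, and that of its $m$-th tensor power is at most $C^m$. The sum in (5) has $W^{m-1}$ distinct terms, each of total resolution $2Wm$. Its $L^2$ norm is therefore at most $C_1^mW^{(m-1)/2}2^{-d'Wm}$, whence $\|\Psi\|_2\le C_1^m\varepsilon_W$. Pinsker's inequality finishes the proof. □

### 3.3 Lower bound for the minimax risk

**Theorem 1** *Let $\mathcal S=[-1,1]^d$ with the uniform measure, and let $\phi$ be the first coordinate. For large $n$ and every $d\ge2$,*

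$$\mathcal R_n(\mathcal M)\ge n^{-\zeta/(2\zeta+d')}\exp\{c(\log n)^\theta\}.$$

*The same bound holds for $\mathcal R_n(\mathcal M_{\rm sm})$ if $d\ge C(\log n)^3$. Moreover, $\mathcal R_n(\mathcal M_{\rm sm})\ge c\,n^{-\zeta/(2\zeta+d')}$ for every $d\ge1$.*

The main bound already holds for the filter at one observed sequence, known in advance, of length of order $(\log n)^\theta$. It holds for every $\kappa>1$, so the states may be arbitrarily close to independent. The last assertion is the classical two-point bound and is included for completeness.

*Proof of Theorem 1* Take $m=\lfloor\epsilon(\log n)^\theta\rfloor$, with $\epsilon>0$ to be fixed. Let $W$ be the least positive integer such that $C_1^m\varepsilon_W\le n^{-1/2}/8$. Since $m\log m=o(\log n)$,

$$W\sim\frac{\log_2n}{(2\zeta+d')m}.$$

So $W$ is of order $(\log n)^{1-\theta}$, and (4) holds for large $n$ because $1/2<\theta<1$. By minimality, $\varepsilon_W\ge C^{-m}n^{-1/2}$, with $C$ independent of $\epsilon$. As $\theta(2-\tau)=1$,

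$$\frac W{m^{1-\tau}}\longrightarrow\frac{\epsilon^{-(2-\tau)}}{(2\zeta+d')\log2}.$$

For $\epsilon$ small enough, Proposition 1(i) therefore gives $\delta\ge2n^{-\tau/2}\exp(m)$. By Proposition 1(ii), the two mixtures are within $1/2$ in total variation. Since $|\hat F-\delta|+|\hat F+\delta|\ge2\delta$, the average risk of any estimate under these mixtures is at least $\delta/2$.

For the last assertion, take $a=1$ and $b^\pm=1\pm\omega x2^{-j\zeta}\psi(2^jy)$, where $j$ is the least integer with $n2^{-j(2\zeta+d')}\le1/16$. The divergence of $P_0$ from either law is at most $1/16$, while $F_{1|1}(0)=\pm\omega2^{-j\zeta}/3$. The same argument applies. □

## 4 Upper bound

The space $(\mathcal S,\mu)$ and the function $\phi$ are again arbitrary. To each observed sequence we attach a distance between models. We show that models can be estimated in this distance at almost the parametric rate, and that the distance controls the forecasts at that sequence.

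### 4.1 A distance between models

Let $L$ be a large integer, and fix $y_1^T$ with $T\le L^2$. Let $\mathsf k$ be a bounded kernel supported in $[-1/2,1/2]^{d'}$, with integral one and vanishing moments of orders $1,\dots,\zeta-1$. Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of the span, in $L^2(\mathcal W)$, of the functions

$$(y,e)\mapsto2^{jd'}\mathsf k\big(2^j(y-y_t)\big)1_{\{e=e_0\}},\qquad 0\le j\le L,\quad t\le T,\quad e_0\in\{0,1\}. \tag{6}$$

Then $N\le L^4$. Put $g^{[i]}=\int\varphi_i(w)g_w\,dw$ and $A^{[i]}=g^{[i]}K$. Bessel's inequality gives

$$\sum_ig^{[i]}(s)^2\le10\kappa^2,\qquad \sum_i\|A^{[i]}x\|^2\le10\kappa^2\|Kx\|^2\le10\kappa^4\|x\|^2. \tag{7}$$

For $\varphi\in L^2(\mathcal W^k)$, the statistic

$$X_\varphi=\sum_{e\in\{0,1\}^k}\varphi\big((Y_u,e_u)_{u\le k}\big)\prod_{u\le k}(2+\phi(S_u))^{e_u}$$

satisfies

$$EX_\varphi=\langle D_k,\varphi\rangle,\qquad EX_\varphi^2\le(10\kappa)^k\|\varphi\|^2. \tag{8}$$

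The inequality follows from Cauchy–Schwarz, since $Y_1^k$ has density at most $\kappa^k$.

With $\Lambda=20\kappa^4$, let $\mathbf D(P)\in\ell^2$ be the vector with coordinates

$$\Lambda^{-k/2}\langle D_k,\varphi_{i_1}\otimes\cdots\otimes\varphi_{i_k}\rangle=\Lambda^{-k/2}\int A^{[i_k]}\cdots A^{[i_1]}f\,d\mu,\qquad k\ge0,\quad i_1,\dots,i_k\le N.$$

Define $\Delta(P,P')=\|\mathbf D(P)-\mathbf D(P')\|$. By (8), the coordinates of length $k$ have squared norm at most $2^{-k}$. The truncation $\bar{\mathbf D}$ of $\mathbf D$ to $k\le3L$ therefore satisfies

$$\|\mathbf D(P)-\bar{\mathbf D}(P)\|\le2^{-3L/2}. \tag{9}$$

**Lemma 3** *For large $L$, the class $\mathcal M$ contains a net $\mathcal N$ of radius $2^{-L}/10$ for $\Delta$, with $\log|\mathcal N|\le\exp(C\sqrt L\log L)$.*

*Proof of Lemma 3* There are at most $\exp(CL\log L)$ coordinates with $k\le3L$. By (9), it suffices to approximate each of them within $\exp(-C_2L\log L)$ for a suitable $C_2$. The centres can afterwards be moved into $\mathcal M$ at the cost of doubling the radius.

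Let $r,q$ be positive integers. By the singular value decomposition, $K=K_1+K_2$ with $\operatorname{rank}K_1\le r$ and $\|K_2\|\le\kappa r^{-1/2}$. Let $\mathcal E$ be spanned by the vectors

$$(g^{[j_l]}K_2)\cdots(g^{[j_1]}K_2)x,\qquad 0\le l<q,$$

where $x=f$ or $x\in g^{[j]}\operatorname{ran}K_1$ for some $j$. Then $\dim\mathcal E\le qN^{q-1}(1+Nr)$.

Write $x_k=A^{[i_k]}\cdots A^{[i_1]}f$. Apply the identity $x_k=g^{[i_k]}K_1x_{k-1}+g^{[i_k]}K_2x_{k-1}$ repeatedly to its last term, stopping after $q$ steps or on reaching $f$. Every resulting term lies in $\mathcal E$, except possibly one with $q$ factors $K_2$. Hence $x_k$ is within $C^Lr^{-q/2}$ of $\mathcal E$ for $k\le3L$. By induction on $k$, replacing each $A^{[i]}$ by its compression to $\mathcal E$ changes $x_k$ by at most $C^Lr^{-q/2}$, with a larger $C$.

Choose $q=\lceil\sqrt L\rceil$ and $r=\lceil\exp(C_3\sqrt L\log L)\rceil$ with $C_3$ large. To the required accuracy, all coordinates are then determined by $N$ matrices and two vectors of bounded norm, in dimension at most $\exp(C\sqrt L\log L)$. Rounding their entries to multiples of $\exp(-CL\log L)$ gives the net. □

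### 4.2 Propagation of errors through stable products

The exponent $\theta$ comes from the next lemma. Let $\Pi_0,\dots,\Pi_L$ be mutually orthogonal projections of a Hilbert space, with sum the identity. Write $\Pi_{\le h}$ and $\Pi_{>h}$ for their partial sums. With $p=2/\tau$, define

$$[z]=\Big(\sum_{h=0}^L\big(2^{-\tau h}\|\Pi_{\le h}z\|\big)^p\Big)^{1/p}\le C\|z\|.$$

**Lemma 4** *Let $B\ge1$, and let $\sigma_h\ge0$ satisfy $\sum_h\sigma_h^2\le B$. Let $(R_t)$ be a finite sequence of operators such that*

(a) *$\|R_t\cdots R_{r+1}\|\le B\rho^{t-r}$ for all $r\le t$;*

(b) *$[R_tz]\le B\,2^{-\tau h}\sigma_h^{1-\tau}\|z\|$ for all $t$, $h$ and $z\in\operatorname{ran}\Pi_h$.*

*If $x_0=u_0$ and $x_t=R_tx_{t-1}+u_t$, then*

$$\Big(\sum_t[x_t]^p\Big)^{1/p}\le\exp(CL^\theta)\Big(\sum_t[u_t]^p\Big)^{1/p},$$

*where $C$ depends only on $B,\rho,\tau$.*

*Proof of Lemma 4* By (b),

$$\|\Pi_{\le h}R_t\Pi_{>h}\|\le\epsilon_h:=B\sum_{h'>h}2^{-\tau(h'-h)}\sigma_{h'}^{1-\tau}.$$

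Young's convolution inequality gives $\sum_h\epsilon_h^{2/(1-\tau)}\le C$. Call $h$ *good* if $\epsilon_h\le(1-\rho)/(2B)$. Then $L$ is good, and at most $C$ indices are not.

Fix a good $h$ and put $R_t'=R_t-\Pi_{\le h}R_t\Pi_{>h}$. Expanding the product and using (a),

$$\|R'_t\cdots R'_{r+1}\|\le B(\rho+B\epsilon_h)^{t-r}\le B\Big(\frac{1+\rho}2\Big)^{t-r}.$$

Since $\Pi_{\le h}R'_t=\Pi_{\le h}R_t\Pi_{\le h}$, products of these compressions obey the same bound. Moreover,

$$\Pi_{\le h}x_t=(\Pi_{\le h}R_t\Pi_{\le h})\,\Pi_{\le h}x_{t-1}+\Pi_{\le h}u_t+\sum_{h'>h}\Pi_{\le h}R_t\Pi_{h'}x_{t-1}.$$

Let $\|\cdot\|_{p}$ denote the $\ell^p$ norm in $t$, and set $\gamma_h=2^{-\tau h}\|\Pi_{\le h}x_t\|_p$ for every $h$. Solving the recursion and applying Young's inequality in $t$ gives, for good $h$,

$$\gamma_h\le C\,2^{-\tau h}\|\Pi_{\le h}u_t\|_p+C\sum_{h'>h}2^{-\tau h}\|\Pi_{\le h}R_t\Pi_{h'}x_{t-1}\|_p. \tag{10}$$

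Put $\Gamma_l=(\sum_{h\ge l}\gamma_h^p)^{1/p}$ and $\Phi=(\sum_t[u_t]^p)^{1/p}$. We always have $\gamma_h\le2^\tau\gamma_{h+1}$, so restricting the sum in $\Gamma_l$ to good indices loses only a constant factor. Take the $\ell^p$ norm of (10) over good $h\ge l$. Minkowski's inequality and (b) yield

$$\Gamma_l\le C\Phi+\sum_{h>l}\nu_h\gamma_h,\qquad \nu_h=C\sigma_h^{1-\tau}. \tag{11}$$

The conjugate exponent of $p$ is $p'=2\theta$, and $(1-\tau)p'=2(1-\theta)$. By Hölder's inequality,

$$\sum_h\nu_h^{p'}\le C\sum_h(\sigma_h^2)^{1-\theta}\le CL^\theta.$$

Start from $l_0=L$. While $l_{i-1}>0$, let $l_i$ be the least $l\ge0$ with $\sum_{l<h<l_{i-1}}\nu_h^{p'}\le2^{-p'}$. If $l_i>0$, adding the term $h=l_i$ makes this sum exceed $2^{-p'}$. The sequence therefore reaches zero in at most $CL^\theta$ steps.

In (11), apply Hölder's inequality on each open interval $(l_j,l_{j-1})$, and use $\nu_h\le C$ at the endpoints. This gives

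$$\Gamma_{l_i}\le C\Phi+\sum_{j=1}^i\Big(\tfrac12\Gamma_{l_j}+C\,\Gamma_{l_{j-1}}\Big).$$

Thus $\Gamma_{l_i}\le C\Phi+C\sum_{j<i}\Gamma_{l_j}$, and so $\Gamma_{l_i}\le(1+C)^{i+1}\Phi$. The lemma follows on taking $l_i=0$. □

### 4.3 Stability of the forecasts

**Proposition 2** *Let $L$ be large and $T\le L^2$, and let $\Delta$ be the distance attached to $y_1^T$. If $P,P'\in\mathcal M$ and $\Delta(P,P')\le2^{-L}$, then*

$$\max_{t\le T}\big|F_{t|T}(y_1^T)-F'_{t|T}(y_1^T)\big|\le2^{-\tau L}\exp(CL^\theta).$$

*Proof of Proposition 2* Primes refer to $P'$. On $L^2(\mu)\oplus L^2(\mu)$, let $\mathbf K$, $\mathbf A_w$ and $\mathbf A^{[i]}$ be the direct sums of the operators of the two models. Put $\beta=(f,f')$ and $\alpha(x,x')=\int(x-x')\,d\mu$.

*Step 1: the projections.* Define a Hilbert norm by

$$|z|_*^2=4^{-L}\|z\|^2+\sum_{k\ge0}\Lambda^{-k}\sum_{i_1,\dots,i_k}\alpha\big(\mathbf A^{[i_k]}\cdots\mathbf A^{[i_1]}z\big)^2.$$

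From (7) and the assumption on $\Delta$,

$$2^{-L}\|z\|\le|z|_*\le3\|z\|,\quad |\alpha(z)|\le|z|_*,\quad \sum_i|\mathbf A^{[i]}z|_*^2\le\Lambda|z|_*^2,\quad |\beta|_*\le C2^{-L}. \tag{12}$$

Write $|z|_*=\|\mathbf Gz\|$, with $\mathbf G$ positive and self-adjoint. Let $\Pi_0$ be its spectral projection for $[1,3]$, and $\Pi_h$ the one for $[2^{-h},2^{1-h})$, $1\le h\le L$. Then

$$\sum_h4^{-h}\|\Pi_{\le h}z\|^2\le\tfrac43|z|_*^2,\qquad |z|_*\le3\cdot2^{-h}\|z\|\ \text{ on }\operatorname{ran}\Pi_h. \tag{13}$$

Since $p\tau=2$, it follows that $[\beta]\le C|\beta|_*^\tau\|\beta\|^{1-\tau}\le C2^{-\tau L}$.

Set $\sigma_h=\|\mathbf K\Pi_h\|$. The Hilbert–Schmidt bound gives $\sum_h\sigma_h^2\le2\kappa^2$. Finally, put $I(z)=|z|_*^\tau\|\mathbf Kz\|^{1-\tau}$. By (12) and (13),

$$I(\beta)\le C2^{-\tau L},\qquad 2^{-\tau L}\|\mathbf Kz\|\le CI(z),\qquad I(z)\le3\cdot2^{-\tau h}\sigma_h^{1-\tau}\|z\|\ \text{ on }\operatorname{ran}\Pi_h. \tag{14}$$

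*Step 2: interpolation.* Let $w=(y_t,e)$. Let $Q$ be a linear map of norm at most two into a Hilbert space, and set $e_Q^2=\sum_i\|Q\mathbf A^{[i]}z\|^2$. Compare $\mathbf A_w$ with its average against the kernel (6). Cauchy–Schwarz for the average, and Taylor's formula with $[\mathcal R]$ for the difference, give

$$\|Q\mathbf A_wz\|\le C2^{jd'/2}e_Q+C2^{-j\zeta}\|\mathbf Kz\|,\qquad 0\le j\le L.$$

By (7), $e_Q\le C\|\mathbf Kz\|$. Optimizing over $j$ therefore yields

$$\|Q\mathbf A_wz\|\le Ce_Q^\tau\|\mathbf Kz\|^{1-\tau}+C2^{-L\zeta}\|\mathbf Kz\|.$$

The last term is at most $CI(z)$ by (14). By (12) and (13), both $e_\alpha^2$ and $\sum_h4^{-h}e_{\Pi_{\le h}}^2$ are at most $C|z|_*^2$. Using $p\tau=2$ again, we obtain

$$[\mathbf A_wz]+|\alpha(\mathbf A_wz)|\le CI(z). \tag{15}$$

*Step 3: stabilization.* Fix letters $w_t=(y_t,e_t)$ with arbitrary $e_t\in\{0,1\}$. Let $1\le t_0\le T$, and suppose that

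$$|c'_t/c_t-1|\le1/T\qquad\text{for }1\le t<t_0. \tag{16}$$

For $0\le r<t<t_0$, the operator

$$\mathbf U_{t,r}=\frac{\mathbf A_{w_t}\cdots\mathbf A_{w_{r+1}}}{c_t\cdots c_{r+1}}$$

equals $U_{t,r}\oplus\varrho\,U'_{t,r}$ for a scalar $0<\varrho\le3$. These products are bounded, but they have two directions that do not decay. We remove them by two corrections of rank one.

Put $x_t=(\pi_t,\pi_t')$ and

$$J_tz=z+\alpha(z)(0,\pi'_t),\qquad B_t=J_t\mathbf A_{w_t}/c_t.$$

For all scalars $\lambda,\lambda'$ we have $J_t(\lambda\pi_t,\lambda'\pi'_t)=\lambda x_t$. Hence $x_t=B_tx_{t-1}$ and $J_t\mathbf U_{t,r}J_r=J_t\mathbf U_{t,r}$. It follows that $B_t\cdots B_{r+1}=J_t\mathbf U_{t,r}$. For $z=(x,x')$, Lemma 1(ii) now gives

$$\Big\|B_t\cdots B_{r+1}z-\Big(\int U_{t,r}x\,d\mu\Big)x_t\Big\|\le C\rho^{t-r}\|z\|. \tag{17}$$

For $r<T$ and $1\le t<t_0$, define

$$\lambda_r(x,x')=\frac{\int U_{T,r}x\,d\mu}{\int U_{T,r}f\,d\mu},\qquad R_tz=B_t\big(z-\lambda_{t-1}(z)\beta\big).$$

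We have $\lambda_r(\beta)=1$. Also $|\lambda_r(z)|\le C\|\mathbf Kz\|$, by Lemma 1(i) and because $U_{T,r}$ acts first through $K$. Since $J_t$ leaves the first component unchanged, $B_t$ maps $\ker\lambda_{t-1}$ into $\ker\lambda_t$. Therefore

$$R_t\cdots R_{r+1}z=B_t\cdots B_{r+1}\tilde z,\qquad \tilde z=(\tilde x,\tilde x')=z-\lambda_r(z)\beta.$$

Apply the bounded functional $\int U_{T,t}(\cdot)\,d\mu$ to the vector in Lemma 1(ii), with $x=\tilde x$. It equals zero at $U_{t,r}\tilde x$ and one at $\pi_t$. Thus $|\int U_{t,r}\tilde x\,d\mu|\le C\rho^{t-r}\|z\|$. With (17), this proves hypothesis (a) of Lemma 4.

By (15), $[B_tz]\le CI(z)$. Then (14) gives

$$[R_tz]\le CI(z)+C\|\mathbf Kz\|\,I(\beta)\le CI(z),$$

and hence hypothesis (b).

*Step 4: induction.* For $1\le t<t_0$ we have $x_t=R_tx_{t-1}+u_t$, with $u_t=\lambda_{t-1}(x_{t-1})B_t\beta$ and $x_0=u_0=\beta$. All these inputs satisfy $[u_t]\le C2^{-\tau L}$. Lemma 4 gives $[x_{t_0-1}]\le2^{-\tau L}\exp(CL^\theta)$. By (15) and (14),

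$$|c_{t_0}-c'_{t_0}|=|\alpha(\mathbf A_{w_{t_0}}x_{t_0-1})|\le C\sum_hI(\Pi_hx_{t_0-1})\le C(L+1)[x_{t_0-1}].$$

So $|c'_{t_0}/c_{t_0}-1|\le\delta_L:=2^{-\tau L}\exp(C_4L^\theta)$, where $C_4$ does not depend on $t_0$. For large $L$ we have $\delta_L\le1/(4L^2)$, and (16) extends to $t_0$.

By induction the bound holds for every $t_0\le T$. Hence $|D'_T/D_T-1|\le2T\delta_L$ for every choice of $e_1,\dots,e_T$. The proposition follows from (3). □

### 4.4 Convergence of the estimated forecasts

**Theorem 2** *For large $n$, every standard Borel probability space $(\mathcal S,\mu)$ and every measurable $\phi:\mathcal S\to[-1,1]$,*

$$\mathcal R_n(\mathcal M)\le n^{-\zeta/(2\zeta+d')}\exp\{C(\log n)^\theta\}.$$

*The constant $C$ and the threshold on $n$ depend only on $(\zeta,d',\kappa)$.*

Together with Theorem 1, this proves (2). The estimate uses the states of the learning sequence only through the numbers $\phi(S_t)$.

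*Proof of Theorem 2* Take $L=\lfloor\frac12\log_2n-(\log n)^\theta\rfloor$ and $\epsilon=2^{-L}/10$.

*Reduction to finitely many sequences.* Given $(T,t,y_1^T)$, keep only the observations within distance $L^2/3$ of $t$. By Lemma 1(iii), the forecast changes by at most $1/n$. Next, $D_T$ lies between $\kappa^{-2T}$ and $(3\kappa)^T$ and is $C^T$-Lipschitz in $y_1^T$. By (3), rounding the remaining observations to a grid of mesh $\exp(-L^3)$ costs at most another $1/n$. It is thus enough to treat at most $\exp(CL^5)$ sequences, each of length at most $L^2$.

*Estimation of linear functionals.* For each such sequence, take the net $\mathcal N$ of Lemma 3. Let $\mathcal U$ be the set of normalized nonzero differences $\bar{\mathbf D}(P_1)-\bar{\mathbf D}(P_2)$ with $P_1,P_2\in\mathcal N$. By (8), for $\mathbf u\in\mathcal U$ the number $\langle\mathbf u,\mathbf D(P)\rangle$ is the mean of a known function of $3L$ consecutive data points. Its second moment is at most $\sum_k2^{-k}=2$.

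Extract from the learning sequence $n'\ge n/(2L^2)$ windows of length $3L$, with starting points $L^2$ apart. Since $a\ge\kappa^{-1}$, their joint law is within $n(1-\kappa^{-1})^{L^2-3L}\le1/n$ of that of independent windows.

For $n'$ independent copies of a variable with variance at most two, and $1\le\ell\le cn'$, the median of $\lceil8\ell\rceil$ block means has error at most $C\sqrt{\ell/n'}$ with probability at least $1-\exp(-\ell)$ (Lugosi and Mendelson 2019, Theorem 2). Call these estimates $\hat X_{\mathbf u}$. By Lemma 3, the choice $\ell=\exp(C\sqrt L\log L)$ allows a union bound over all grid sequences and all $\mathbf u$. With probability at least $1-2/n$, we have simultaneously

$$|\hat X_{\mathbf u}-\langle\mathbf u,\mathbf D(P)\rangle|\le n^{-1/2}\exp(C\sqrt L\log L)\le\epsilon. \tag{18}$$

The last inequality uses $\theta>1/2$.

*Selection.* For each grid sequence, choose $\hat P\in\mathcal N$ minimizing $\max_{\mathbf u\in\mathcal U}|\hat X_{\mathbf u}-\langle\mathbf u,\mathbf D(\hat P)\rangle|$, and output its forecasts at that sequence.

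Let $P^\circ\in\mathcal N$ be within $\epsilon$ of $P$. On the event (18), the criterion is at most $2\epsilon$ at $P^\circ$, and hence at $\hat P$. Testing in the direction of their difference gives $\|\bar{\mathbf D}(\hat P)-\bar{\mathbf D}(P^\circ)\|\le4\epsilon$. By (9), $\Delta(\hat P,P)\le7\epsilon\le2^{-L}$, so Proposition 2 applies at every grid sequence.

Outside this event the loss is at most two. The risk is therefore at most $2^{-\tau L}\exp(CL^\theta)+C/n$, which is the stated bound. □

## 5 Consequences and limitations

For smooth models on a cube of any fixed dimension $d$, with $\phi$ the first coordinate, Theorems 1 and 2 give

$$\mathcal R_n(\mathcal M_{\rm sm})=n^{-\zeta/(2\zeta+d')+o(1)}.$$

The exponent in (1) is thus never optimal for the conditional mean. In the von Mises example of Monbet et al. (2008), treated with $d=d'=1$ and $\zeta=2$, Theorem 2 replaces the exponent $1/3$ by $2/5$.

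For fixed $d$ and smooth models, we have not identified the factor $n^{o(1)}$, which may be smaller than the one in (2). Our results concern conditional expectations and make no claim about the $L^1$ error of the smoothing densities. The estimate of Theorem 2 requires knowledge of $\zeta$ and $\kappa$ and searches over large nets, so it establishes the rate without providing a practical algorithm.
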